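# A Short Proof of Arbitrarily Tight Bounds on a Singularly Perturbed Linear-Quadratic Optimal Control Problem

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short proof of the Howe–Parpas bounds on the value of a singularly perturbed linear-quadratic problem. The setting is theirs: an unconstrained control, smooth data, positive definite weights, a suitably scaled terminal cost and stable fast dynamics. From a control within $O(\epsilon^{N+1})$ of the optimal one, they obtain upper and lower bounds that are valid for every admissible $\epsilon$ and differ by $O(\epsilon^{N+1})$. The difference is exactly half the squared norm of the gradient of the cost. Their theorem therefore follows from one integration by parts and one Gronwall estimate, with the better order $O(\epsilon^{2N+2})$. Under their boundary layer hypotheses, and for an initial state that has an expansion in $\epsilon$, the same two tools justify the expansion that supplies the approximate control. No result of singular perturbation theory is quoted.

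**Index Terms.** Singular perturbation, linear-quadratic control, duality gap, energy estimate.

## I. Introduction

In a singularly perturbed optimal control (SPOC) problem, a small parameter $\epsilon$ multiplies the derivatives of some of the states. The resulting stiffness makes the problem expensive to solve, so the optimal control $u$ is often replaced by an asymptotic approximation. In the linear-quadratic case, O'Malley [2] and O'Malley and Kung [3] constructed controls $u^N$ with $u=u^N+O(\epsilon^{N+1})$. Such an estimate does not locate the optimal value at a given $\epsilon$.

Howe and Parpas [1], following their work on constrained controls [4], addressed this with a dual problem. From $u^N$ they compute an upper bound $U(u^N)$ and a lower bound $L(u^N)$ on the value, both valid for every admissible $\epsilon$, and prove that

$$U(u^N)-L(u^N)=O(\epsilon^{N+1}),\qquad \epsilon\to0. \tag{1}$$

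Theirs is the only earlier proof of (1) that we know. It derives the dual through Fenchel conjugates and an orthogonal complement, and applies the maximum principle to both problems. It then compares the primal and dual trajectories separately with the optimal ones, using quoted block estimates for singularly perturbed transition matrices.

In this paper we estimate the difference of the two bounds directly. Under the assumptions of [1], recalled in Section II, every control $v$ satisfies

$$U(v)-L(v)=\tfrac12\|\nabla U(v)\|_R^2, \tag{2}$$

where $U(v)$ is the cost of $v$ and the gradient is taken in $L^2$ weighted by the control weight $R$. The gradient vanishes at $u$, so it is enough to bound the Hessian of $U$ uniformly in $\epsilon$. An energy estimate for the state equation does this. The argument needs no Fenchel duality, maximum principle or transition matrices, and no estimate of the dual trajectory. It also doubles the exponent in (1).

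The individual tools are classical. Writing a duality gap as a sum of squares goes back to Prager and Synge [5], and dual bounds for regulators appear in Pearson [6] and McClamroch [7]. Mali [8], building on work of Repin, gives related cost identities and two-sided bounds for elliptic control problems. The gradient step in Section V-C is a standard device of convex optimisation [9, Sec. 9.1.2], and $\epsilon$-weighted Lyapunov functions are standard for two-time-scale systems [10]. The doubled order for the *upper* bound is familiar from the direct scheme of Belokopytov and Dmitriev [11]. Our contribution is to show that these tools suffice for the whole theorem of [1], and that its lower bound has the doubled order too.

Section II sets out the problems and Section III states the results. Section IV constructs the formal expansion. Section V contains the proofs; the proof of the bounds, in Sections V-A to V-C, can be read without Section IV. Section VI shows that the exponent $2N+2$ is sharp.

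## II. Formulation of the Primal and Dual Problems

Write $|\xi|_W^2=\xi^TW\xi$, $\langle f,g\rangle_W=\int_0^1f^TWg\,dt$ and $\|f\|_W^2=\langle f,f\rangle_W$. The subscript is omitted when $W=I$. For $\epsilon\in(0,\epsilon^*]$ let

$$E=\begin{bmatrix}I_m&0\\0&\epsilon I_n\end{bmatrix},\qquad A=\begin{bmatrix}A_{11}&A_{12}\\A_{21}&A_{22}\end{bmatrix},\qquad b=\begin{bmatrix}b_1\\b_2\end{bmatrix}.$$

Subscripts $1$ and $2$ denote slow and fast components throughout.

The primal problem **P** is to minimise

$$J_{\mathbf P}(v,z)=\tfrac12\|z\|_Q^2+\tfrac12\|v\|_R^2+\tfrac12|z(1)|_\pi^2 \tag{3}$$

over $v\in L^2([0,1];\mathbb R^k)$, subject to $E\dot z=Az+bv$ and $z(0)=z_0(\epsilon)$. In [1] the controls lie in $W^{1,2}$. The minimiser will turn out to lie in that space, so the two formulations have the same solution.

The dual problem **D** is to maximise

$$J_{\mathbf D}(\rho,\gamma)=-\tfrac12\|\rho\|_{Q^{-1}}^2-\tfrac12\|b^T\gamma\|_{R^{-1}}^2-\gamma(0)^TEz_0-\tfrac12|E\gamma(1)|_{\pi^{-1}}^2 \tag{4}$$

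over $\rho,\gamma\in W^{1,2}([0,1];\mathbb R^{m+n})$, subject to $E\dot\gamma=-A^T\gamma+\rho$. The optimal values are denoted by $V_{\mathbf P}$ and $V_{\mathbf D}$.

We use the assumptions of [1], for $t\in[0,1]$ and $\epsilon\in[0,\epsilon^*]$.

- **(a)** $\xi^TA_{22}\xi<0$ for $\xi\ne0$.
- **(b)** $A,b,Q,R$ are smooth in $t$.
- **(c)** $A,b,Q,R,\pi$ have asymptotic power series in $\epsilon$. As usual, these are uniform in $t$ and have smooth coefficients. The leading coefficient, marked by a superscript $0$, is the value at $\epsilon=0$.
- **(d)** $R$ is symmetric and positive definite.
- **(e)** $\pi=\begin{bmatrix}\pi_{11}&\epsilon\pi_{12}\\ \epsilon\pi_{12}^T&\epsilon\pi_{22}\end{bmatrix}$, with blocks $\pi_{ij}(\epsilon)$ that expand as in (c).
- **(f)** $Q$ and $\pi$ are symmetric and positive semi-definite, and positive definite for $\epsilon>0$.

The last two assumptions are needed only to construct the expansion. Put $S=bR^{-1}b^T$.

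- **(g)** $G(t)=\begin{bmatrix}A_{22}^0&-S_{22}^0\\-Q_{22}^0&-(A_{22}^0)^T\end{bmatrix}$ has no eigenvalue on the imaginary axis.
- **(h)** There is an invertible block matrix $T(t)=(T_{ij}(t))$ with $T^{-1}GT=\operatorname{diag}(-\Lambda,\Lambda)$, where the eigenvalues of $\Lambda(t)$ have positive real parts. Moreover, $T_{11}(0)$ and $T_{22}(1)-\pi_{22}^0T_{12}(1)$ are invertible.

The letters $C,K,\alpha$ denote positive constants that do not depend on $t$ or on the control. They exist for each $\epsilon\in(0,\epsilon^*]$ and can be chosen independent of $\epsilon$ when $\epsilon$ is small.

Given a control $v$, let $z_v$ be its state and let $\gamma_v$ solve

$$E\dot\gamma_v=-A^T\gamma_v+Qz_v,\qquad E\gamma_v(1)=-\pi z_v(1). \tag{5}$$

The pair $(Qz_v,\gamma_v)$ is feasible for **D**. Define

$$U(v)=J_{\mathbf P}(v,z_v),\qquad L(v)=J_{\mathbf D}(Qz_v,\gamma_v),\qquad g_v=v-R^{-1}b^T\gamma_v. \tag{6}$$

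For $v=u^N$, the functions $z_v$, $Qz_v$, $\gamma_v$ are the functions $\hat z^N$, $\hat\rho^N$, $\hat\gamma^N$ of [1]. Hence $U(u^N)$ and $L(u^N)$ are exactly the bounds considered there.

## III. Main Results

We number the three theorems as in [1]. The first supplies the approximate control and is due to [2], [3]. The second is strong duality, and the third is the main theorem. All three are proved below.

Put $\tau=t/\epsilon$ and $\sigma=(1-t)/\epsilon$. A *layer* is a real vector function of $s\ge0$ that is a finite sum of terms $c\,s^le^{-\lambda s}$, with $l\geq 0$ an integer and $\operatorname{Re}\lambda>0$. A *profile* is a sum $p_o(t)+p_i(\tau)+p_f(\sigma)$, where $p_o$ is smooth, $p_i$ and $p_f$ are layers, and none of the three functions depends on $\epsilon$.

**Theorem 3.1.** *Assume (a)–(h), and let $z_0(\epsilon)$ have an asymptotic power series. There are profiles $u_0,u_1,\dots$ such that, for every $N\ge0$, the optimal control satisfies*

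$$u=u^N+O(\epsilon^{N+1})\ \text{ uniformly on }[0,1],\qquad u^N=\sum_{j=0}^N\epsilon^ju_j. \tag{7}$$

The expansion of $z_0$ is also used, tacitly, in [1, Sec. IV].

**Theorem 3.2.** *Assume (a)–(f) and let $\epsilon\in(0,\epsilon^*]$. Then **P** has a unique optimal control $u$, and $u\in W^{1,2}$. The pair $(Qz_u,\gamma_u)$ is the unique solution of **D**, and $V_{\mathbf P}=V_{\mathbf D}$.*

**Theorem 3.3.** *Assume (a)–(f). For every $\epsilon\in(0,\epsilon^*]$ and every control $v$,*

$$\tfrac12\|v-u\|_R^2\le U(v)-L(v)\le\tfrac12K^2\|v-u\|_R^2. \tag{8}$$

*Let $N\ge0$, and let $u^N$ be any family of controls with $\|u^N-u\|=O(\epsilon^{N+1})$, such as the one in (7). Then the following inequalities hold for every $\epsilon\in(0,\epsilon^*]$, and the order estimates hold as $\epsilon\to0$.*

*(a) $0\le U(u^N)-V_{\mathbf P}=O(\epsilon^{2N+2})$. The difference is zero only when $u^N=u$.*

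*(b) $0\le V_{\mathbf D}-L(u^N)=O(\epsilon^{2N+2})$. The difference is zero only when $z_{u^N}=z_u$.*

*(c) $L(u^N)\le V_{\mathbf D}=V_{\mathbf P}\le U(u^N)$, and $U(u^N)-L(u^N)=O(\epsilon^{2N+2})$.*

This contains [1, Theorem 3.3], where the order is $O(\epsilon^{N+1})$. The signs of the errors are printed there as strict but proved in the weak sense. The equality cases do occur, for example when $z_0=0$ and $u^N=u=0$.

## IV. Construction of the Asymptotic Expansion

This section is used only for Theorem 3.1. Following the boundary layer method of [2], [3], we solve approximately the system

$$\begin{aligned}E\dot z&=Az-S\chi,& z(0)&=z_0,\\ E\dot\chi&=-Qz-A^T\chi,\qquad& \chi(1)&=E^{-1}\pi z(1).\end{aligned} \tag{9}$$

**Lemma 4.1.** *Under the hypotheses of Theorem 3.1, there are profiles $z^j,\chi^j$ such that, for every $M\geq 1$, the sums $\tilde z=\sum_{j=0}^M\epsilon^jz^j$ and $\tilde\chi=\sum_{j=0}^M\epsilon^j\chi^j$ satisfy the four relations (9) with errors $O(\epsilon^M)$, uniformly in $t$.*

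*Proof.* In the variables $X=(z_1,\chi_1)$ and $Y=(z_2,\chi_2)$, the differential equations have the form

$$\dot X=F_{11}X+F_{12}Y,\qquad \epsilon\dot Y=F_{21}X+F_{22}Y,\qquad F_{22}^0=G.$$

Insert the series and expand the data in $\epsilon$. Where a coefficient multiplies a layer, first substitute $t=\epsilon\tau$ or $t=1-\epsilon\sigma$ and use Taylor's formula. Equate powers of $\epsilon$ separately in the outer, initial and final parts. In each boundary condition, ignore the layers belonging to the other endpoint.

The terms of index $j$ are found in three steps. An asterisk denotes a quantity already determined by the data, by lower indices or by an earlier step.

*1) Slow layers.* At order $\epsilon^{j-1}$ the slow equation gives $dX_i^j/d\tau=*$ and $dX_f^j/d\sigma=*$. The right sides are layers, and they vanish for $j=0$. Integration from infinity gives layers $X_i^j$ and $X_f^j$.

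*2) Outer terms.* At order $\epsilon^j$ we need

$$\begin{gathered}\dot X_o^j=F_{11}^0X_o^j+F_{12}^0Y_o^j+*,\qquad 0=F_{21}^0X_o^j+GY_o^j+*,\\ z_{1,o}^j(0)=*,\qquad \chi_{1,o}^j(1)-\pi_{11}^0z_{1,o}^j(1)=*.\end{gathered}$$

Since $G$ is invertible, we can eliminate $Y_o^j$. This leaves $2m$ linear differential equations with $2m$ linear boundary conditions. They have a smooth solution for all smooth data, provided the homogeneous problem has only the zero solution.

A homogeneous solution $(z,\chi)$ satisfies the differential equations in (9) at $\epsilon=0$. Hence $\frac d{dt}(\chi_1^Tz_1)=-|z|_{Q^0}^2-|\chi|_{S^0}^2$, and integration gives

$$|z_1(1)|_{\pi_{11}^0}^2+\|z\|_{Q^0}^2+\|\chi\|_{S^0}^2=0.$$

All three matrices are positive semi-definite, so $S^0\chi=0$. Then $z_2=-(A_{22}^0)^{-1}A_{21}^0z_1$, and $z_1$ solves a homogeneous linear equation with $z_1(0)=0$. Thus $z_1=0$ and $X(1)=0$, which forces $X=0$ and $Y=0$.

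*3) Fast layers.* The remaining conditions at order $\epsilon^j$ are

$$\begin{aligned}dY_i^j/d\tau&=G(0)Y_i^j+*,& z_{2,i}^j(0)&=*,\\ dY_f^j/d\sigma&=-G(1)Y_f^j+*,\qquad& \chi_{2,f}^j(0)-\pi_{22}^0z_{2,f}^j(0)&=*.\end{aligned}$$

The forcing terms are layers, so the method of undetermined coefficients gives particular solutions that are layers. Add to them the homogeneous solutions

$$\begin{bmatrix}T_{11}(0)\\T_{21}(0)\end{bmatrix}e^{-\Lambda(0)\tau}c,\qquad \begin{bmatrix}T_{12}(1)\\T_{22}(1)\end{bmatrix}e^{-\Lambda(1)\sigma}c'.$$

By (h), $c$ and $c'$ can be chosen to meet the two boundary conditions.

After truncation at $j=M$, all terms of order below $\epsilon^M$ cancel. What remains, including the Taylor remainders, is $O(\epsilon^M)$, because a polynomial times a layer is bounded. The layers ignored in the boundary conditions are exponentially small there. ∎

## V. Proofs of Main Theorems

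### A. An energy estimate and two identities

Put $\|y\|_*^2=\max_t|y(t)|_E^2+\|y\|^2$.

**Lemma 5.1.** *Assume (a)–(c). If $E\dot y=Ay+f$ with $f\in L^2$, then $\|y\|_*\le C(|y(0)|_E+\|f\|)$.*

*Proof.* By (a)–(c) and compactness of $[0,1]$, we have $|A|\le C$ and $\xi^TA_{22}\xi\le-\alpha|\xi|^2$. Let $h=|y|_E^2=|y_1|^2+\epsilon|y_2|^2$. Then $\dot h=2y^TAy+2y^Tf$, and Young's inequality gives

$$\dot h+\alpha|y_2|^2\le C(|y_1|^2+|f|^2)\le C(h+|f|^2).$$

Gronwall's inequality bounds $\max h$, and hence $\|y_1\|^2$, by $C(h(0)+\|f\|^2)$. Integrating the displayed inequality gives the same bound for $\|y_2\|^2$. ∎

If $E\dot y=Ay+bw$ and $E\dot\gamma=-A^T\gamma+\rho$, the product rule gives

$$\gamma(1)^TEy(1)-\gamma(0)^TEy(0)=\langle\rho,y\rangle+\langle b^T\gamma,w\rangle. \tag{10}$$

We draw two consequences.

*The duality gap.* For any control $v$ and any feasible $(\rho,\gamma)$,

$$\begin{aligned}U(v)-J_{\mathbf D}(\rho,\gamma)={}&\tfrac12\|z_v-Q^{-1}\rho\|_Q^2+\tfrac12\|v-R^{-1}b^T\gamma\|_R^2\\&+\tfrac12|z_v(1)+\pi^{-1}E\gamma(1)|_\pi^2.\end{aligned} \tag{11}$$

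Indeed, the square terms on the right are those of (3) and (4), and the cross terms add up to $\gamma(0)^TEz_0$ by (10). For $(\rho,\gamma)=(Qz_v,\gamma_v)$ the first and third squares vanish. Therefore

$$L(v)\le V_{\mathbf D}\le V_{\mathbf P}\le U(v),\qquad U(v)-L(v)=\tfrac12\|g_v\|_R^2. \tag{12}$$

*The increment of the cost.* Let $y=z_{v+w}-z_v$. Then $E\dot y=Ay+bw$ and $y(0)=0$, so $y$ is a linear function of $w$ alone. By (5) and (10),

$$\langle z_v,y\rangle_Q+z_v(1)^T\pi y(1)=-\langle b^T\gamma_v,w\rangle.$$

Expanding (3) now gives

$$U(v+w)=U(v)+\langle g_v,w\rangle_R+\tfrac12q(w),\qquad q(w)=\|w\|_R^2+\|y\|_Q^2+|y(1)|_\pi^2. \tag{13}$$

By (e), the matrix $E^{-1/2}\pi E^{-1/2}$ is bounded, so $|y(1)|_\pi\le C|y(1)|_E$. Lemma 5.1 with $f=bw$ then yields

$$\|w\|_R^2\le q(w)\le K\|w\|_R^2. \tag{14}$$

In particular $g_v$ is the gradient of $U$ at $v$, and (12) contains (2).

### B. Proof of Theorem 3.2

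By (14), the bilinear form $q(\cdot,\cdot)$ associated with $q$ is an inner product on $L^2$ equivalent to the usual one. The Riesz representation theorem gives $u\in L^2$ with $\langle g_0,w\rangle_R=-q(u,w)$ for all $w$, where $g_0$ is the gradient at the zero control. Completing the square in (13), taken at the zero control, we obtain

$$U(v)=U(u)+\tfrac12q(v-u)\qquad\text{for all }v. \tag{15}$$

Thus $u$ is the unique minimiser. Comparing (15) with (13) at $u$ shows that $g_u=0$. Hence $u=R^{-1}b^T\gamma_u\in W^{1,2}$, and (12) gives $L(u)=V_{\mathbf D}=V_{\mathbf P}=U(u)$.

By (11) with $v=u$, any dual maximiser has $\rho=Qz_u$ and $E\gamma(1)=-\pi z_u(1)$. It therefore equals $(Qz_u,\gamma_u)$. ∎

### C. Proof of Theorem 3.3

Take $w=-g_v/K$ in (13). By (14),

$$U(u)\le U(v+w)\le U(v)-\frac1{2K}\|g_v\|_R^2.$$

Together with (12), this says that

$$U(v)-U(u)\le U(v)-L(v)\le K\big(U(v)-U(u)\big).$$

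By (14) and (15), $U(v)-U(u)$ lies between $\frac12\|v-u\|_R^2$ and $\frac K2\|v-u\|_R^2$. This proves (8).

Now put $v=u^N$. The interval $[L(u^N),U(u^N)]$ contains $V_{\mathbf D}=V_{\mathbf P}$ by (12), and its length is $O(\epsilon^{2N+2})$ by (8). This gives (a), (b) and (c) at once. The equality cases follow from the uniqueness in Theorem 3.2. ∎

### D. Proof of Theorem 3.1

Apply Lemma 4.1 with $M=N+2$, and put $v=-R^{-1}b^T\tilde\chi$. For any control $w$, the functions $y=z_w-\tilde z$ and $\eta_w=\gamma_w+\tilde\chi$ satisfy

$$\begin{aligned}E\dot y&=Ay+b(w-v)+O(\epsilon^M),& y(0)&=O(\epsilon^M),\\ E\dot\eta_w&=-A^T\eta_w+Qy+O(\epsilon^M),\qquad& \eta_w(1)&=-E^{-1}\pi y(1)+O(\epsilon^M).\end{aligned}$$

Since $E^{-1/2}\pi E^{-1/2}$ is bounded, $|\eta_w(1)|_E\le C(|y(1)|_E+\epsilon^M)$. Apply Lemma 5.1 first to $y$ and then to $\eta_w(1-t)$, whose coefficient matrix $A(1-t)^T$ also satisfies (a)–(c). We obtain

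$$\|\eta_w\|_*\le C(\|w-v\|+\epsilon^M). \tag{16}$$

With $w=v$, this shows that $g_v=-R^{-1}b^T\eta_v$ is $O(\epsilon^M)$ in $L^2$. By (8) and (12), $\|v-u\|_R\le\|g_v\|_R=O(\epsilon^M)$.

With $w=u$, (16) now gives $\|\eta_u\|_*=O(\epsilon^M)$, so $\max_t|\eta_u|=O(\epsilon^{M-1/2})$. Hence

$$u-v=R^{-1}b^T\eta_u=O(\epsilon^{N+1})$$

uniformly on $[0,1]$. Finally, expand $R^{-1}b^T$ in the definition of $v$ as in Section IV. This gives $v=\sum_{j=0}^N\epsilon^ju_j+O(\epsilon^{N+1})$ uniformly, with profiles $u_j$ that do not depend on $N$. ∎

*Remark 1.* All three theorems remain true if (a) is weakened to require only that the eigenvalues of $A_{22}^0(t)$ have negative real parts. This is the condition met by the aircraft example in [1]. Apart from the invertibility of $A_{22}^0$, assumption (a) enters only through Lemma 5.1. To adapt its proof, let

$$P(t)=\int_0^\infty e^{sA_{22}^0(t)^T}e^{sA_{22}^0(t)}\,ds,\qquad h=|y_1|^2+\epsilon y_2^TPy_2.$$

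The matrix $P$ is smooth and positive definite, and $PA_{22}^0+(A_{22}^0)^TP=-I$. Thus $h$ is comparable to $|y|_E^2$, and the terms of $\dot h$ quadratic in $y_2$ total $-(1+O(\epsilon))|y_2|^2$. The proof of the lemma therefore applies for small $\epsilon$. For any fixed $\epsilon$, the lemma is the ordinary Gronwall estimate.

## VI. An Example

We show that the exponent in Theorem 3.3(c) cannot be raised for any $N$, even for the truncations (7). Take $m=n=k=1$, $\epsilon^*=\frac12$, $Q=I_2$, $R=1$, $\pi=E$ and

$$\dot z_1=z_2+v,\qquad \epsilon\dot z_2=-z_2,\qquad z_1(0)=0,\qquad z_2(0)=1+\epsilon.$$

Assumptions (a)–(h) hold, with $\Lambda=1$ and $T=\begin{bmatrix}2&0\\1&1\end{bmatrix}$.

Since $g_u=0$, the control $u$ is the first component of $\gamma_u$. By (5), $\dot u=z_1$ and $u(1)=-z_1(1)$. Hence

$$\ddot u-u=(1+\epsilon)e^{-t/\epsilon},\qquad \dot u(0)=0,\qquad u(1)+\dot u(1)=0,$$

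and the solution is

$$u(t)=\frac{\epsilon^2e^{-t/\epsilon}-\epsilon e^{-t}}{1-\epsilon}+\epsilon e^{-1-1/\epsilon}\cosh t.$$

Its truncations are

$$u^N=-e^{-t}\sum_{j=1}^N\epsilon^j+e^{-\tau}\sum_{j=2}^N\epsilon^j,$$

where empty sums are zero. Because $\|e^{-t/\epsilon}\|=O(\epsilon^{1/2})$, we have $\epsilon^{-N-1}\|u-u^N\|\to\|e^{-t}\|>0$. By (8), for small $\epsilon$ the gap $U(u^N)-L(u^N)$ lies between two positive multiples of $\epsilon^{2N+2}$.

## VII. Conclusion

Under assumptions (a)–(f), the distance between the Howe–Parpas bounds equals half the squared norm of the gradient of the cost. An energy estimate makes this distance comparable to the squared $L^2$ error of the control, uniformly for small $\epsilon$. Any control with error $O(\epsilon^{N+1})$ therefore gives bounds that differ by $O(\epsilon^{2N+2})$, and this order is sharp in general. When (g) and (h) also hold and the initial state has an expansion, the same estimates show that the boundary layer expansion supplies such a control for every $N$.

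## References

[1] S. Howe and P. Parpas, "Arbitrarily tight bounds on a singularly perturbed linear-quadratic optimal control problem," arXiv:1702.04320, 2017.

[2] R. E. O'Malley, Jr., "The singularly perturbed linear state regulator problem," *SIAM J. Control*, vol. 10, 1972.

[3] R. E. O'Malley, Jr. and C. F. Kung, "The singularly perturbed linear state regulator problem. II," *SIAM J. Control*, vol. 13, 1975.

[4] S. Howe and P. Parpas, "Error bounds for control constrained singularly perturbed linear-quadratic optimal control problems," arXiv:1610.06105, 2016.

[5] W. Prager and J. L. Synge, "Approximations in elasticity based on the concept of function space," *Quart. Appl. Math.*, vol. 5, 1947.

[6] J. D. Pearson, "Reciprocity and duality in control programming problems," *J. Math. Anal. Appl.*, vol. 10, 1965.

[7] N. H. McClamroch, "Duality and bounds for the matrix Riccati equation," *J. Math. Anal. Appl.*, vol. 25, pp. 622–627, 1969.

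[8] O. Mali, "Error estimates for a certain class of elliptic optimal control problems," arXiv:1410.8348, 2014.

[9] S. Boyd and L. Vandenberghe, *Convex Optimization*. Cambridge University Press, 2004.

[10] P. V. Kokotović, H. K. Khalil and J. O'Reilly, *Singular Perturbation Methods in Control: Analysis and Design*. Academic Press, 1986.

[11] S. V. Belokopytov and M. G. Dmitriev, "Solution of classical optimal control problems with a boundary layer," *Autom. Remote Control*, vol. 50, no. 7, pp. 907–917, 1989.
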